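# Sharpness of Güler's rate estimate for the gradient differential inclusion, and its dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a proper, lower semicontinuous, convex function on a real Hilbert space $H$. Suppose that a solution of $x'(t)\in-\partial f(x(t))$ converges strongly to a minimizer $x^*$ but does not reach the minimum in finite time. Güler proved that
$$Q(t)=\big(f(x(t))-f(x^*)\big)\int_0^t\|x(s)-x^*\|^{-2}ds$$
is at most $1$. We study how far this estimate can be improved. The time average of $Q$ is always less than $1/2$, and one path on the real line has both $\limsup Q=1$ and limiting average $1/2$. In contrast, the supremum $c(H)$ of $\liminf Q$ over all such functions and paths depends on the dimension. We prove that $c(\mathbb R)=1/4$, that $c(\mathbb R^2)>0.495$, that $c(H)=1/2$ if $H$ is infinite dimensional, and that
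$$e^{-7n-6}\le \tfrac12-c(\mathbb R^n)\le e^{-n}\qquad(n\ge1).$$
The lower bounds on $c(\mathbb R^n)$ come from strongly convex functions with Lipschitz gradient.

**Key words.** Convergence rate, subdifferential, lower bound, convex interpolation, positive definite function.

**Abbreviated title:** Sharpness of a rate estimate for the gradient inclusion.

**AMS subject classifications:** primary 90C25, 34G25; secondary 52A41, 42A82.

## 1 Introduction

Throughout, $H\neq\{0\}$ is a real Hilbert space and $f:H\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and convex. For each $x_0\in\overline{\mathrm{dom}(f)}$ the inclusion
$$x'(t)\in-\partial f(x(t)),\qquad x(0)=x_0,\tag{1.1}$$
has exactly one solution [2], which we call a *path*. Güler [7, Theorem 2.5] showed that a path converging strongly to a minimizer $x^*$ satisfies
$$f(x(t))-f(x^*)\le\Big(\int_0^t\|x(s)-x^*\|^{-2}ds\Big)^{-1}.\tag{1.2}$$
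This is the continuous form of his estimate for the proximal point algorithm [6], and it gives the rate $o(1/t)$.

That rate is now well understood. Siegel and Wojtowytsch [11] show that the objective gap is integrable whenever a minimizer exists, so strong convergence is not needed for $o(1/t)$. They also show that in infinite dimension the gap can dominate any decreasing integrable function for large $t$. For a function with a minimizer and a Lipschitz gradient in finite dimension, on the other hand, the gap always coincides with that of a path on the real line. Thus the gap alone does not distinguish one finite dimension from another.

Estimate (1.2) carries more information, because it ties the gap to the distance from $x^*$. We know of no earlier study of its sharpness. Let $Q(t)$ be the left side of (1.2) divided by the right side. For $f(x)=|x|^p$ on $\mathbb R$, with $p\ge1$, direct integration gives
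$$Q(t)=p^{-2}\big(1-f(x(t))/f(x_0)\big)$$
as long as $x(t)\ne0$. Here $Q$ exceeds $1/4$ only if $p<2$, and then the path stops in finite time. Convex quadratic functions on any Hilbert space also have $Q\le1/4$. One might therefore expect $1/4$ to be the right constant for paths that never stop.

Call a path *nonterminating* if it converges strongly to a minimizer $x^*$ and $f(x(t))>f(x^*)$ for all $t$. Define
$$c(H)=\sup\ \liminf_{t\to\infty}Q(t),$$
where the supremum is over all $f$ and all nonterminating paths. Equivalently, $c(H)$ is the supremum of the constants $c$ for which the lower bound
$$f(x(t))-f(x^*)\ge c\,\Big(\int_0^t\|x(s)-x^*\|^{-2}ds\Big)^{-1}$$
can hold for all large $t$ along such a path.

We show that $c(H)=1/4$ only on the line. The constant exceeds $0.495$ in the plane and equals $1/2$ in infinite dimension. In $\mathbb R^n$ it falls short of $1/2$ by an amount that is exponentially small in $n$, and no smaller. We also find the best constants in (1.2) for the upper limit and for the time average. These are $1$ and $1/2$ in every dimension. Section 2 contains the upper estimates and Section 3 the examples.

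Several of our tools come from earlier work. Spiralling gradient curves of convex functions appear in [4, 3]. Prescribing a trajectory and then interpolating a convex function is the method of [12]. It is applied to rotating trajectories of momentum algorithms in [5, 9], and we use the extension theorem of [1] to carry it out. Our dimension count uses Welch's trace inequality [13], in the spirit of Rankin's bound [10] for vectors with nonpositive inner products. The trigonometric polynomial in the Appendix is classical, being a periodic counterpart of an extremal function of Logan [8].

## 2 Upper estimates

In this section $x(t)$ is a nonterminating path, normalized so that $x^*=0$ and $f(x^*)=0$. Let $v(t)$ be the least norm element of $\partial f(x(t))$, and put
$$g(t)=f(x(t)),\qquad r(t)=\|x(t)\|,\qquad \tau(t)=\int_0^t r(s)^{-2}ds .$$
We use the following facts from [2, Theorems 3.1 and 3.2]. The path is continuous on $[0,\infty)$. On $(0,\infty)$, the functions $x$ and $g$ are locally Lipschitz, $\|v\|$ is nonincreasing, and almost everywhere
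$$x'=-v,\qquad g'=-\|v\|^2 .$$
Convexity gives $\langle v,x\rangle\ge g>0$. Hence $r$ decreases and $\tau(t)\to\infty$. We work with
$$Q=\tau g,\qquad P=\tau\langle v,x\rangle,\qquad W=\tau r^2 .$$
These functions are positive for $t>0$, and
$$P\ge Q,\qquad W'=1-2P\quad\text{a.e.}\tag{2.1}$$

We begin by showing that (1.2) improves by a factor of two on average.

**Theorem 2.1.** *Every nonterminating path satisfies*
$$\frac1t\int_0^tQ(s)\,ds\le\frac12-\frac{W(t)}{2t}<\frac12\qquad(t>0).$$
*In particular, $c(H)\le1/2$.*

*Proof.* By (2.1), $W'\le1-2Q$. Integrate, using $W(0+)=0$. □

On the line, a second factor of two is gained at arbitrarily large times.

**Theorem 2.2.** *Every nonterminating path in $\mathbb R$ satisfies $\liminf_{t\to\infty}Q(t)\le1/4$.*

*Proof.* We may assume that $x(t)>0$. Then $v$ is positive and nonincreasing, and $P=\tau rv$. Almost everywhere,
$$WQ'=Q-P^2,\qquad Wv\,(\tau r)'=P-P^2.\tag{2.2}$$
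Suppose that $Q\ge a>1/4$ on $[t_0,\infty)$, where $t_0>0$. For $t\ge t_0$ and $z>0$ define
$$\Psi(t,z)=W(t)\exp\Big(-\frac{2\,(Q(t)-1/4)}{\tau(t)r(t)z+1/2}\Big),\qquad Y(t)=\Psi(t,v(t)).$$
Since $P\ge Q$, we have $Y\ge e^{-2}W>0$. By (2.1) and (2.2), at $z=v(t)$ and for almost every $t$,
$$\begin{aligned}
W\,\partial_t\log\Psi&=1-2P-\frac{2(Q-P^2)}{P+1/2}+\frac{2(Q-1/4)(P-P^2)}{(P+1/2)^2}\\
&=-2\Big(Q-\frac14\Big)\frac{P^2+1/2}{(P+1/2)^2}\ \le\ -\frac43\Big(a-\frac14\Big).
\end{aligned}$$
The last step uses $3(P^2+\frac12)-2(P+\frac12)^2=(P-1)^2$. Therefore $\partial_t\Psi(t,v(t))\le-\gamma$, where $\gamma=\frac43e^{-2}(a-\frac14)>0$.

The function $\Psi$ is nondecreasing in $z$, and $v$ is nonincreasing. So for $t'>t$,
$$Y(t')-Y(t)\le\Psi(t',v(t))-\Psi(t,v(t)).$$
This has two consequences. On each compact interval, $Y(t)-Ct$ is nonincreasing for some constant $C$. Also, $Y'\le-\gamma$ almost everywhere. The increment of a nonincreasing function is at most the integral of its derivative, so
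$$Y(t)\le Y(t_0)-\gamma(t-t_0)\qquad(t\ge t_0).$$
This contradicts $Y>0$. □

We now treat an arbitrary finite dimension. If $Q$ stays close to $1/2$, the direction $x/\|x\|$ is forced to run through many vectors whose inner products have small positive parts. There is only limited room for this in $\mathbb R^n$.

**Theorem 2.3.** *Every nonterminating path in $\mathbb R^n$ satisfies*
$$\liminf_{t\to\infty}Q(t)\le\tfrac12-e^{-7n-6}.$$

*Proof.* Put
$$\varepsilon=e^{-7n-6},\qquad a=\tfrac12-\varepsilon,\qquad L=7n,\qquad \eta=5\varepsilon(L+1).$$
Note that $\eta\le40e^{-13}<10^{-4}$. Suppose that $Q\ge a$ for $t\ge t_0>0$. We take $s=\frac12\log\tau(t)$ as a new variable. It ranges over a half-line, $dt=2W\,ds$, and (2.1) becomes
$$\frac{d}{ds}\log W=4\varepsilon-4(P-a),\qquad P\ge Q\ge a.\tag{2.3}$$

*Step 1: an interval on which $W$ and $Q$ are nearly constant.* Cut the half-line into consecutive intervals of length $L+1$. We claim that one of them, say $I'$, satisfies
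$$4\int_{I'}(P-a)\,ds\le\eta.\tag{2.4}$$
Otherwise (2.3) shows that $\log W$ falls by at least $\varepsilon(L+1)$ across each interval, and rises by at most $4\varepsilon(L+1)$ within it. Then $\int 2W\,ds<\infty$, which is impossible because $t$ ranges over $[t_0,\infty)$.

By (2.3) and (2.4), any two values of $\log W$ on $I'$ differ by at most $\eta$. Let $I$ be the final subinterval of $I'$ of length $L$, and let $s\in I$. Since $g=e^{-2s}Q$ is nonincreasing, $Q$ is at least $e^{-0.02}Q(s)$ on $[s-0.01,s]$. Thus (2.4) gives
$$0.01\,\big(e^{-0.02}Q(s)-a\big)\le\eta/4,$$
and so
$$Q\le0.513\quad\text{on }I.\tag{2.5}$$

*Step 2: inner products.* Let $s_1<s_2$ be points of $I$ and put $d=s_2-s_1$. We use the subscripts $1$ and $2$ for values at these points. The subgradient inequality at $x(t)$ gives
$$\langle v(t),x_2\rangle\le g_2+\frac{P(t)-Q(t)}{\tau(t)}.$$
Integrate over $[t_1,t_2]$. Since $dt/\tau=2r^2ds$ and $r\le r_1$, we obtain from (2.4) that
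$$\langle x_1,x_2\rangle\le r_2^2+(t_2-t_1)g_2+\frac\eta2\,r_1^2 .$$
Also $t_2-t_1\le2de^{\eta}W_2$, so (2.5) gives
$$(t_2-t_1)g_2\le1.026\,e^{\eta}d\,r_2^2 .$$
Finally, $r_2/r_1=e^{-d}(W_2/W_1)^{1/2}$ lies between $e^{-d-\eta/2}$ and $e^{-d+\eta/2}$.

Put $u=x/r$ and $\rho(s_1,s_2)=\langle u(s_1),u(s_2)\rangle$. Dividing by $r_1r_2$, we conclude that on all of $I\times I$, with $d=|s_2-s_1|$,
$$\rho\le A+B,\qquad A=1.03\,(1+d)e^{-d},\qquad B=\eta e^{d}.\tag{2.6}$$

*Step 3: counting dimensions.* The symmetric $n\times n$ matrix $M=\int_Iuu^{T}ds$ has $\operatorname{tr}M=L$ and $\operatorname{tr}M^2=\iint\rho^2$. Moreover, $\iint\rho=\|\int_Iu\,ds\|^2\ge0$. Hence
$$L^2\le n\iint\rho^2\le n\iint(\rho^2+\rho).$$
We have $\rho^2+\rho\le A^2+A+3B$. This is clear if $-1\le\rho\le A$. If $A<\rho\le1$, it follows from $(\rho-A)(\rho+A+1)\le3B$. Now
$$\int_{\mathbb R}(1+|y|)^2e^{-2|y|}dy=\frac52,\qquad\int_{\mathbb R}(1+|y|)e^{-|y|}dy=4,\qquad\iint_{I\times I}e^{d}\le2e^L.$$
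Consequently
$$\frac{L^2}{n}\le\Big(\frac52(1.03)^2+4(1.03)\Big)L+6\eta e^L\le6.78\,L+30e^{-6}(L+1)<6.9\,L .$$
This contradicts $L=7n$. □

## 3 Lower estimates

Our first example shows that neither the constant $1$ in (1.2) nor the constant $1/2$ in Theorem 2.1 can be lowered, even for large $t$.

**Theorem 3.1.** *There are a convex Lipschitz function on $\mathbb R$ and a nonterminating path such that*
$$\limsup_{t\to\infty}Q(t)=1,\qquad\lim_{t\to\infty}\frac1t\int_0^tQ(s)\,ds=\frac12 .$$

*Proof.* For $k\ge0$ let $\xi_k=e^{-k^2}$ and $\sigma_k=\xi_k-\xi_{k+1}$. The sequence $\sigma_k$ decreases, and $\sigma_k/\xi_k\to1$. Let $f$ be the even convex function with $f(0)=0$, with slope $\sigma_k$ on $(\xi_{k+1},\xi_k)$, and with slope $\sigma_0$ on $(1,\infty)$. The path from $x_0=1$ is
$$x(k+\theta)=\xi_k-\theta\sigma_k\qquad(0\le\theta\le1).$$
Fix $0<\theta<1$. Then $g(k+\theta)\ge(1-\theta)\sigma_k^2$ and
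$$\tau(k+\theta)\ge\int_k^{k+\theta}x(s)^{-2}ds=\frac{\theta}{\xi_k(\xi_k-\theta\sigma_k)}.$$
Multiplying these gives $\liminf_kQ(k+\theta)\ge\theta$. With (1.2), this proves the first claim. Fatou's lemma gives $\liminf_k\int_k^{k+1}Q\ge1/2$, and the second claim follows from Theorem 2.1. □

An example on a closed subspace extends to the whole space by composing $f$ with the orthogonal projection. So Theorem 3.1 holds in every $H$. In infinite dimension, $Q$ itself can converge to $1/2$.

**Theorem 3.2.** *If $H$ is infinite dimensional, there are a convex Lipschitz function on $H$ and a nonterminating path with $Q(t)=(1-e^{-t})/2$.*

*Proof.* It suffices to treat $H=L^2(0,1)$. Let $f(x)=\int_0^1|x(\xi)|\,d\xi$, whose paths are given by soft thresholding, and take
$$x(t)(\xi)=\max\{\log(1/\xi)-t,\,0\}.$$
Then $-x'(t)$ is the indicator function of $(0,e^{-t})$, which belongs to $\partial f(x(t))$. We find $g=e^{-t}$, $r^2=2e^{-t}$ and $\tau=(e^t-1)/2$. □

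In finite dimension we prescribe the path first and construct $f$ afterwards. We need the following theorem of Azagra and Mudarra [1].

> Let $E\subset H$, $\phi:E\to\mathbb R$ and $G:E\to H$. Suppose that for some $\beta>0$ and all $x,y\in E$,
> $$\phi(y)-\phi(x)-\langle G(x),y-x\rangle\ge\beta\,\|G(y)-G(x)\|^2 .$$
> Then there is a convex function $F$ on $H$ with Lipschitz gradient such that $F=\phi$ and $\nabla F=G$ on $E$.

**Lemma 3.3.** *Let $K(y)=\sum_{j=1}^qm_j\cos\omega_jy$, where $m_j>0$ and $\sum m_j=1$. Put*
$$J=\int_0^\infty e^{-y}K(y)\,dy,\qquad D(s)=\int_0^se^{-y}\big(K(y)-e^{-y}\big)dy,$$
*and assume that*
$$J>\tfrac12,\qquad D(s)>0\quad\text{for all }s>0.\tag{3.1}$$
*Then for every $n\ge2q$ there are a strongly convex function on $\mathbb R^n$ with Lipschitz gradient and a nonterminating path with*
$$Q(t)=\frac{1-e^{-2t}}{4J}.$$

*Proof.* Regard $\mathbb C^q$ as a real subspace of $\mathbb R^n$. For $t\ge0$ define
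$$v(t)=e^{-t}\big(\sqrt{m_j}\,e^{i\omega_jt}\big)_{j=1}^q,\qquad x(t)=\int_t^\infty v(s)\,ds,\qquad g(t)=\tfrac12e^{-2t}.$$
Then $\langle v(t),v(t')\rangle=e^{-t-t'}K(t'-t)$ and
$$\|x(t)\|^2=e^{-2t}\sum_j\frac{m_j}{1+\omega_j^2}=Je^{-2t}.$$
In particular, $t\mapsto x(t)$ is injective. For all $t,t'\ge0$,
$$g(t')-g(t)-\langle v(t),x(t')-x(t)\rangle=e^{-2t}D(t'-t).\tag{3.2}$$

The function $D$ is positive for $s>0$ by assumption. It is also positive for $s<0$, because $K(y)\le1<e^{-y}$ when $y<0$. The quotient $D(s)/(1-e^{-s})^2$ tends to $1/2$ as $s\to0$ and as $s\to-\infty$, and to $J-1/2$ as $s\to\infty$. It is therefore bounded below by some $\delta>0$. Writing $\Delta=|e^{-t}-e^{-t'}|$, we see that (3.2) is at least $\delta\Delta^2$.

Since $\|x'(t)\|=e^{-t}$ and $\|v'(t)\|=Ce^{-t}$ for a constant $C$, we also have
$$\|x(t')-x(t)\|\le\Delta,\qquad\|v(t')-v(t)\|\le C\Delta .$$
On the curve $E=\{x(t):t\ge0\}$ define
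$$\phi(x(t))=g(t)-\tfrac\delta2\|x(t)\|^2,\qquad G(x(t))=v(t)-\delta x(t).$$
For $x=x(t)$ and $y=x(t')$ we obtain
$$\phi(y)-\phi(x)-\langle G(x),y-x\rangle\ge\frac\delta2\Delta^2\ge\frac{\delta}{2(C+\delta)^2}\|G(y)-G(x)\|^2 .$$

Let $F$ be the resulting extension and put $f=F+\frac\delta2\|\cdot\|^2$. Then $f(x(t))=g(t)$ and $\nabla f(x(t))=v(t)=-x'(t)$. Letting $t\to\infty$ gives $f(0)=0$ and $\nabla f(0)=0$. So $x(t)$ is a nonterminating path. Finally, $\tau(t)=(e^{2t}-1)/(2J)$, which gives the formula for $Q$. □

It remains to satisfy (3.1) with few frequencies and with $J$ close to $1/2$. For an integer $N\ge2$ and $b>0$, let
$$K_b(y)=\frac{\sum_{j=1}^{N-1}\sin(j\pi/N)\cos\big(j\pi y/(Nb)\big)}{\sum_{j=1}^{N-1}\sin(j\pi/N)},$$
and put
$$\ell=(2N-1)b,\qquad\Lambda(b)=\int_0^{\ell}e^{-y}K_b(y)\,dy .$$
The following lemma is proved in the Appendix.

**Lemma 3.4.** *(a) If $\Lambda(b)\ge1/2$, then $K_b$ satisfies (3.1), and $J\le\Lambda(b)+e^{-\ell}$.*

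*(b) There is $b>1$ with $\Lambda(b)=1/2$.*

**Theorem 3.5.** *For every $n\ge2$ there are a strongly convex function on $\mathbb R^n$ with Lipschitz gradient and a nonterminating path such that*
$$\lim_{t\to\infty}Q(t)>\tfrac12-e^{-n}.$$
*For $n=2$ the limit can be made larger than $0.495$.*

*Proof.* Let $N=\lfloor n/2\rfloor+1$, so that $2(N-1)\le n\le2N-1$. Choose $b$ as in Lemma 3.4(b). Then $\ell>n$ and $J<\frac12+e^{-n}$. Lemma 3.3 with $q=N-1$ gives
$$\lim_{t\to\infty}Q(t)=\frac1{4J}>\frac1{2+4e^{-n}}>\frac12-e^{-n}.$$

For $N=2$ we have $K_b(y)=\cos\omega y$, where $\omega=\pi/(2b)$, and the path is a logarithmic spiral. In this case
$$J=\frac1{1+\omega^2},\qquad\Lambda(b)=\frac{1-\omega e^{-3\pi/(2\omega)}}{1+\omega^2}.$$
Take $\omega=0.99$. Since $e^{-3\pi/2}<0.009$, we get $\Lambda(b)>0.991/1.9801>1/2$. So Lemmas 3.4(a) and 3.3 apply, and $1/(4J)=0.495025$. □

**Corollary 3.6.** *We have $c(\mathbb R)=1/4$ and $c(\mathbb R^2)>0.495$. For every $n\ge1$,*
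$$e^{-7n-6}\le\tfrac12-c(\mathbb R^n)\le e^{-n}.$$
*If $H$ is infinite dimensional, then $c(H)=1/2$, and the supremum is attained.*

*Proof.* For $f(x)=x^2$ on $\mathbb R$ we have $Q(t)\to1/4$, and $1/4<e^{-1}$. The remaining statements follow from Theorems 2.1–2.3, 3.2 and 3.5. □

## 4 Discussion

The proof of (1.2) rests on the two inequalities
$$g\le\langle v,x\rangle\le\|v\|\,\|x\|.$$
The examples distribute the unavoidable loss between them in opposite ways. For $f(x)=x^2$ on the line, the second is an equality and the first loses a factor of $2$. In Theorem 3.2 the first is an equality, and the path keeps an angle of $\pi/4$ with the direction to $x^*$. Theorem 2.3 shows that a finite dimensional path cannot imitate the latter behavior arbitrarily well. Theorem 3.5 shows that it can do so up to an exponentially small error.

Theorem 2.1 has a counterpart for the proximal point algorithm with stepsizes $\lambda_k$. In the analogous notation, assume that $g_k>0$ for all $k$ and put $\tau_k=\sum_{j\le k}\lambda_jr_{j-1}^{-2}$. Multiplying the standard inequality $r_k^2\le r_{k-1}^2-2\lambda_kg_k$ by $\tau_k$ and summing gives
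$$\sum_{k\le m}\lambda_kg_k\tau_k\le\frac12\sum_{k\le m}\lambda_k .$$
We have not proved discrete versions of Theorems 2.2 and 2.3.

We have also not found the exact value of $c(\mathbb R^n)$ for $2\le n<\infty$. Corollary 3.6 places every limit point of $-n^{-1}\log(\frac12-c(\mathbb R^n))$ in $[1,7]$, and we do not know whether this sequence converges. It would be interesting to decide whether logarithmic spirals are extremal in the plane.

## 5 Appendix

We prove Lemma 3.4. Put $\alpha=\pi/N$ and write $K_b(y)=k(\alpha y/b)$, so that $k(0)=1$. The relation $\sin(j-1)\alpha+\sin(j+1)\alpha=2\cos\alpha\sin j\alpha$ yields
$$2(\cos\theta-\cos\alpha)\sum_{j=1}^{N-1}\sin j\alpha\,\cos j\theta=\sin\alpha\,(1+\cos N\theta).\tag{5.1}$$
Hence $k\ge0$ on $[-\alpha,\alpha]$ and $k\le0$ on $[\alpha,2\pi-\alpha]$.

As a polynomial of degree $N$ in $\cos\theta$, the function $1+\cos N\theta$ has all its roots in $[-1,\cos\alpha]$, and $\cos\alpha$ is a double root. So (5.1) gives
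$$k(\theta)=\prod_{i=1}^{N-1}\frac{\cos\theta-z_i}{1-z_i},\qquad-1\le z_i\le z_1=\cos\alpha .$$
On $[0,\alpha)$ each factor takes values in $(0,1]$. Each factor is also concave there, because $\alpha\le\pi/2$. It follows that $\log k$ is concave on $[0,\alpha)$. Keeping only the first factor, we obtain
$$k(\theta)\le1-\frac{\sin^2(\theta/2)}{\sin^2(\alpha/2)}\le1-\frac{\theta^2}{\alpha^2}\qquad(0\le\theta\le\alpha).\tag{5.2}$$

*Proof of (a).* The function $K_b$ has period $2Nb$ and mean zero. Over the period that begins at $\ell$, it is first nonnegative and then nonpositive. Therefore $\Pi(s)=\int_\ell^sK_b(y)\,dy$ is nonnegative for all $s\ge\ell$. Integration by parts gives
$$\int_\ell^se^{-y}K_b(y)\,dy=e^{-s}\Pi(s)+\int_\ell^se^{-y}\Pi(y)\,dy\ge0\qquad(s\ge\ell).$$
The limit as $s\to\infty$ is positive, since $\Pi$ does not vanish identically. It is at most $e^{-\ell}$, since $K_b\le1$. Thus
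$$\tfrac12\le\Lambda(b)<J\le\Lambda(b)+e^{-\ell}.$$
Moreover, for $s\ge\ell$,
$$D(s)\ge\Lambda(b)-\tfrac12+\tfrac12e^{-2s}>0 .$$

It remains to consider $0<s<\ell$. On $[0,b)$ the function $y+\log K_b(y)$ is concave. It vanishes at $0$ with derivative $1$, and it tends to $-\infty$ at $b$. On $[b,\ell]$ we have $K_b\le0$. So $K_b(y)-e^{-y}$ changes sign exactly once on $(0,\ell]$, from positive to negative. Thus $D$ first increases and then decreases on $[0,\ell]$. Since $D(0)=0$ and $D(\ell)>0$, it is positive on $(0,\ell]$.

*Proof of (b).* By (5.2) and the inequality $K_1\le0$ on $[1,2N-1]$,
$$\Lambda(1)\le\int_0^1(1-y^2)e^{-y}dy=\frac4e-1<\frac12 .$$
The function $\Lambda$ is continuous, and $\Lambda(b)\to1$ as $b\to\infty$ by dominated convergence. So it takes the value $1/2$ at some $b>1$. □
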